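# Topology Identification under Polynomially Correlated Noise with Arbitrarily Many Gaussian Latent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies linear dynamical networks whose exogenous noise is correlated through filtered polynomials of unobserved Gaussian processes. It is shown that the power spectral density can then be completely uninformative about the topology, whereas the law of the time-series separates the correlation exactly. The latent nodes may be arbitrarily many, and their sources may be vector-valued and correlated across time and across nodes. The private noise of each agent may have any finite-variance law. Each latent node must have degree at least three and satisfy explicit non-degeneracy conditions. These hold for almost all filters with at least two children and sufficient order. Within this class, the law determines the number of latent nodes, their links and their joint spectrum, up to delays and affine coordinates. It also determines the law of the network with the latent nodes removed. For positive definite private spectra, the moral graph follows barring cancellations, and the directed graph follows if the network is stable and strictly causal. No sparsity, low-rank or incoherence condition is used. For rational models of bounded order, finitely many cumulants suffice to identify the latent nodes and the spectrum of the remaining network.

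## 1 Introduction

Power grids, neural recordings and financial markets are often modeled as networks of agents with linear dynamic interactions. Such systems can rarely be probed, so the interaction graph has to be inferred from passive measurements. The inference is confounded when unmeasured processes drive several agents at once.

If the noise is uncorrelated across agents, the inverse power spectral density matrix (IPSDM) reveals the moral graph [2], and its phase often removes the spurious edges [3]. Latent nodes add a low-rank term, which convex programming can separate under an incoherence condition [4–6]. Other results for time-series with linear confounders assume no more hidden than observed components [7], or a known graph [8].

Veedu and Salapaka [1] represented correlated noise by latent nodes and introduced *polynomial correlation*, in which the agents receive filtered monomials of common sources. They observed that reconstruction must then accommodate nonlinear latent nodes. Their method treats the monomials as linear latent signals. It therefore needs a sparse network and far fewer active monomials than agents, although $m$ sources have $\binom{m+p}{p}-1$ nonconstant monomials of degree at most $p$.

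The closest results based on higher-order statistics do not cover this model. Nonlinear confounding has been treated for static non-Gaussian systems that are acyclic and bow-free [9], or whose graph is known [10]. Noise of unknown law can be removed from signals with exponential moments [11,12], which Gaussian polynomials of degree three or more lack. Polynomial images of a Gaussian vector can be learned from noiseless independent samples, for quadratic or low-rank maps with many more outputs than sources [13]. A single polynomial is determined by moments of copies with prescribed correlations [14]. Some non-degeneracy is necessary, since inequivalent cubics can have the same law [15].

The first major result of this article is that non-degenerate polynomial correlation with Gaussian sources and degree at least three can be removed exactly (Theorem 1). Within this class, the observed law determines the latent nodes and the law of the unconfounded network. The latent nodes may outnumber the agents and need not be independent of each other.

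The second result applies this to the topology (Theorem 2). In particular, a stable, strictly causal network with positive definite private spectra is determined together with its correlation graph, however dense the two graphs are. The third result shows that finitely many cumulants suffice for rational models of bounded order, which gives a consistent estimator on compact families (Theorem 3).

The proof removes the private noise by directional differences of the log-characteristic function, the classical device behind the Darmois–Skitovich theorem [16]. What remains is not a sum of independent contributions, because the sources are dependent. It is transferred to the complex critical points of the links, using stationary phase [17] and an argument from Picard–Vessiot theory [18]. (Stationary phase for Gaussian polynomials also appears in [14].) Each latent node at each time then appears as a separate branch hypersurface, and projective duality [19] recovers the node from that hypersurface.

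Section 2 gives the model, and Section 3 shows that spectral methods fail on it. Section 4 separates the correlation, and Section 5 reconstructs the topology. Section 6 gives an example and Section 7 concludes. Proofs are in the appendices.

*Notations:* $[n]=\{1,\dots,n\}$. $\mathcal F$ is the set of real rational functions of $z$ without poles on the unit circle, and $z^{-1}$ is the delay. $\Phi_x$ is the power spectral density matrix (PSDM) of $x$, and $\partial_u$ is the derivative in direction $u$. "Generic" means outside a proper algebraic subset. Primes mark a second model, never a derivative.

## 2 System model

Consider the linear dynamic influence model (LDIM)
$$x=H(z)x+e,\qquad H,\ (I-H)^{-1}\in\mathcal F^{n\times n},\quad H_{ii}=0. \tag{1}$$
Its directed graph has an edge $j\to i$ when $H_{ij}\neq0$. Its moral graph joins two agents that are adjacent or share a child. Its correlation graph is the off-diagonal support of $\Phi_e$. The noise is
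$$e=\tilde e+\sum_{k=1}^{L}F_k(z)\big[\mathcal M_k(v_k)-\mathbb E\,\mathcal M_k(v_k)\big],\qquad F_k\in\mathcal F^{n\times M_k}. \tag{2}$$

The private noises $\tilde e_1,\dots,\tilde e_n$ are independent, strictly stationary and centered, with finite variance. Latent node $k$ has a source $v_k(t)\in\mathbb R^{m_k}$, and $\mathcal M_k$ lists its $M_k$ nonconstant monomials of degree at most $p_k\ge3$. The children of the node are the nonzero rows of $F_k$. The process $v=(v_1,\dots,v_L)$ is stationary Gaussian and independent of $\tilde e$. Its mean is arbitrary, and $\Phi_v$ is continuous and positive definite.

With $K_k=(I-H)^{-1}F_k$, the output is $x=s+y$, where
$$s=(I-H)^{-1}\tilde e,\qquad y=\sum_kK_k(z)\big[\mathcal M_k(v_k)-\mathbb E\,\mathcal M_k(v_k)\big]. \tag{3}$$
Call $y$ the *latent part*. More generally, call $s$ *affine* if $s=\sum_iB_i(z)s_i$ is a finite sum of *channels*, where $B_i\in\mathcal F^{n\times1}$ and the $s_i$ are independent, centered, strictly stationary scalar processes of finite variance. This also allows latent nodes that act linearly.

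**Definition 1.** A polynomial of degree $p$ on $\mathbb C^m$ is *regular* if the gradient of its degree-$p$ part vanishes only at $0$, and its Hessian is nonsingular at every critical point.

A regular polynomial has $(p-1)^m$ critical points. Regularity is a Zariski-open condition, and $\sum_j(w_j^p-w_j)$ satisfies it. Let $\mathcal T_k\subset\mathbb C^{M_k}$ be the closure of $\{\partial_u\mathcal M_k(w):u,w\in\mathbb C^{m_k}\}$. It is a cone of dimension $2m_k$ that spans $\mathbb C^{M_k}$.

**Assumption 1.** Each $K_k$ has rank at least two over the rational functions.

**Assumption 2.** (i) No nonzero vector $\alpha$ in the closure of $\mathcal T_k+\mathcal T_k$ satisfies $K_k(z)\alpha\equiv0$. (ii) $K_k\mathcal T_k\ne z^{d}K_l\mathcal T_l$ for all $k\ne l$ and $d\in\mathbb Z$.

**Assumption 3.** Let $K^\circ$ be the leading Laurent coefficient of $K_k$ at $z=0$ or at $z=\infty$. In both cases, some linear combination of the entries of $K^\circ\mathcal M_k(w)$ is regular of degree $p_k$.

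A latent part satisfying Assumptions 1–3 is *admissible*. The case $L=0$ is allowed.

Assumption 1 says that the node does not send one scalar signal through linear filters to all its children. Assumption 2(i) holds, for instance, when the columns of $F_k$ are linearly independent over the constants. Assumption 2(ii) excludes duplicate nodes. Assumptions 1 and 2 are unchanged if $F_k$ replaces $K_k$.

**Proposition 1.** *Fix any $H$, $L$, $m_k$ and $p_k\ge3$. Fix children sets $C_k$ with $|C_k|\ge2$, and orders $\ell_k$ with $|C_k|(\ell_k+1)\ge\min(4m_k,M_k)$. Then the latent part is admissible for Lebesgue-almost every choice of finite impulse response (FIR) filters $F_k$ of order $\ell_k$ with rows supported on $C_k$.*

**Proof:** See Appendix A. ∎

Thus one lag and two children suffice for a scalar source of any degree $p\geq 3$.

**Definition 2.** Two latent parts are *equivalent* if, after relabeling, they have the same $L,m_k,p_k$ and there are integers $d_k$ and invertible real affine maps $h_k$ with two properties. First, $K'_k(z)\mathcal M_k(w)-z^{-d_k}K_k(z)\mathcal M_k(h_k(w))$ does not depend on $w$. Second, the process $\big(h_k(v'_k(t-d_k))\big)_{k\in[L]}$ has the law of $v$.

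Equivalent latent parts have the same law, so no method can distinguish them.

**Problem (P).** Given only the law of $x$, recover the latent part up to equivalence, and the topology of the LDIM.

## 3 Failure of IPSDM based reconstruction

A single nonlinear latent node can erase all second-order information.

**Proposition 2.** *Let $n\ge3$. Take any $H$, any private noise with rational PSDM, and any sufficiently large $c$. There is an admissible latent part with one node, one white scalar source and degree $n$, such that $\Phi_x=cI$.*

**Proof:** See Appendix A. ∎

Any two networks can therefore share the same PSDM, and Problem (P) requires higher-order statistics.

## 4 Separation of polynomial correlation

The following is the main result.

**Theorem 1.** *Let $x=s+y$ and $x'=s'+y'$. Suppose that $y,y'$ are admissible latent parts, that $s,s'$ are affine, and that in each sum the channel sources are independent of the Gaussian sources. If $x$ and $x'$ have the same law, then $y$ and $y'$ are equivalent, and $s$ and $s'$ have the same law.*

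**Proof:** See Appendix D, which uses the lemmas below. ∎

The numbers of nodes, the source dimensions, the degrees and the filter orders of the two models are not assumed equal or bounded.

**Remark 1.** Assumption 1 cannot be dropped, since an independent node with one child merges with that child's private noise. Some restriction on the source law is also needed, since every polynomial of a binary source is affine. Quadratic nodes are not covered. Neither are nodes that use only odd or only even monomials, which violate Assumption 2(i).

### 4.1 Reduction to a finite window

Let $B_1,\dots,B_r$ list the channels of both models. Assume that they are nonzero and that $r\ge2$, adding channels with zero source if necessary.

Apply to both processes a common denominator of all the filters. This scalar filter has no zero on the unit circle and preserves admissibility. So all filters may be taken to be FIR, with $K_k=\sum_jK_{k,j}z^{-j}$. Choose $D\ge1$ so that the first and last nonzero taps of each filter are at most $D$ apart.

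For $N\ge 3D$ and $j=0,1,2$, let $W_j=\{-N+jD,\dots,N-jD\}$. For $\xi=(\xi(t))_{t\in W_0}$, extended by zero, the variable $\sum_t\xi(t)^Ty(t)$ is the centered version of
$$Q(\xi;v)=\sum_aQ_a(\xi;v_a),\qquad Q_a(\xi;w)=\sum_j\xi(t+j)^TK_{k,j}\mathcal M_k(w). \tag{4}$$
Here $a=(k,t)$ and $v_a=v_k(t)$. Let $I_a$ be the smallest interval containing all $t+j$ with $K_{k,j}\ne0$. The sum runs over the indices $a$ for which $I_a$ meets $W_0$.

Call $a$ *inner*, *central* or *deep* if $I_a$ lies in $W_0$, $W_1$ or $W_2$, respectively. For non-inner $a$, $Q_a$ involves only coordinates of $\xi$ outside $W_1$. For non-central $a$, it involves only coordinates outside $W_2$. Each $I_a$ has an endpoint in $W_0$, so by Assumption 3 every $Q_a$ is regular for generic $\xi$.

The vector $(v_a)\in\mathbb R^\nu$ has density proportional to $e^{-U}$, where
$$U(w)=\tfrac12(w-\mu)^T\Gamma(w-\mu),\qquad \Gamma\succ0 .$$

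Next, the channels are eliminated. The rows $\beta=B_{il}\mathbf e_j^T-B_{ij}\mathbf e_l^T$, with $\mathbf e_j$ the unit vectors, span the left kernel of $B_i$ over the rational functions. Each such row and each time $t_0$ define a finitely supported sequence $\eta$ by $\sum_t\eta(t)^Tx(t)=(\beta x)(t_0)$. Call it an *annihilator* of channel $i$.

By Assumption 1, for each $k$ one of these rows has $\beta K_k\ne0$. So for each central $a$, some annihilator supported in $W_0$ has $Q_a(\eta;\cdot)\neq0$. Let $\eta_i$ be a generic real combination of the annihilators of channel $i$ supported in $W_0$. Then $Q_a(\eta_i;\cdot)\ne0$ for every central index of either model. Put $\mathcal D=\partial_{\eta_1}\cdots\partial_{\eta_r}$.

Near $\xi=0$, the log-characteristic function of channel $i$ is invariant under translation along $\eta_i$. Mixed differences along $\eta_1,\dots,\eta_r$ therefore remove all channels. The remaining functions are smooth, and their Taylor series give
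$$\mathcal D\chi_j=\mathcal D\chi'_j\quad\text{for all }j, \tag{5}$$
where $\chi_j(\xi)$ is the $j$-th cumulant of $Q(\xi;v)$. The equivalence of $y$ and $y'$ will be derived from (5) alone.

### 4.2 Critical points of one latent node

Fix an admissible node and drop its subscript. Let $\mathcal P$ be the complex span of the entries of $K_j\mathcal M(w)$ over all taps $j$. Vectors in $\mathbb C^M$ act as linear functionals on $\mathcal P$ by pairing with coefficients.

**Lemma 1.**

*(a) A generic $Q\in\mathcal P$ is regular. Analytic continuation over $\mathcal P$ permutes its critical points transitively, and they are branched over exactly one irreducible hypersurface $\mathcal S$. At a generic point of $\mathcal S$, exactly two critical points collide. A small loop around $\mathcal S$ exchanges them, and their critical values differ off $\mathcal S$.*

*(b) The conormals of $\mathcal S$ are dense in the cone of functionals given by $\mathcal T$.*

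*(c) The critical points of a regular $Q$ lie in no affine hyperplane. Two distinct critical points of the generic $Q$ satisfy no nonzero polynomial equation with constant coefficients.*

**Lemma 2.** *Consider two admissible nodes, and a real linear isomorphism $A:\mathcal P\to\mathcal P'$ with $A\mathcal S=\mathcal S'$. Suppose that near a generic point of $\mathcal S$, the difference of the two colliding critical values is the same for $Q$ and $AQ$, up to sign. Then $(m,p)=(m',p')$. Moreover, there are $\varepsilon=\pm1$ and an invertible real affine map $h$ such that $AQ-\varepsilon\,Q\circ h$ is constant for every $Q\in\mathcal P$.*

**Proof:** See Appendix B for both lemmas. ∎

For inner $a=(k,t)$, the map $\xi\mapsto Q_a(\xi;\cdot)$ is onto $\mathcal P_k$. Let $\mathcal S_a$ be the preimage of the hypersurface of Lemma 1. Its conormals are dense in the set of coefficient sequences of $z^{-t}K_k\mathcal T_k$. By Assumption 2(ii) and finiteness of the supports, distinct inner indices of one model have distinct hypersurfaces.

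### 4.3 From cumulants to critical points

Let $\Omega$ be the field of algebraic functions of $\xi$. A critical point $\zeta=(\zeta_a)\in\Omega^\nu$ of $Q$ consists of one critical point of each $Q_a$.

**Lemma 3.** *If (5) holds, there are critical points $\zeta$ of $Q$ and $\zeta'$ of $Q'$, and a nonzero $g\in\Omega$, such that*
$$\mathcal D\big[Q(\zeta)-Q'(\zeta')\big]=0,\qquad \mathcal D\big[U(\zeta)-U'(\zeta')+\log g\big]=0. \tag{6}$$

Remove from the $\xi$-space a hypersurface outside which all critical points and all branches of $g^{\pm1}$ are holomorphic. A *meridian* is a loop that goes to a generic point of one component of this hypersurface, circles it once and returns. Meridians generate the fundamental group, which acts on these functions by continuation. For central $a$, let $G_a$ be the subgroup generated by all meridians around $\mathcal S_a$.

**Lemma 4.** *Let $a$ be central.*

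*(a) $G_a$ acts as the full symmetric group on the critical points of $Q_a$, whose critical values are pairwise distinct.*

*(b) $G_a$ fixes all critical points of $Q_b$ for $b\ne a$. It fixes those of $Q'_b$ unless $b$ is inner and $\mathcal S'_b=\mathcal S_a$.*

*(c) $G_a$ fixes $Q(\zeta)-Q'(\zeta')$ and $U(\zeta)-U'(\zeta')$.*

**Proof:** See Appendix C for both lemmas. ∎

The first invariant in (c) does not involve the law of the sources, and it identifies the links. The second identifies the law of the sources.

## 5 Topology reconstruction

### 5.1 Reconstruction from the law

**Theorem 2.** *Consider the class of LDIMs (1)–(2) with admissible latent part and with $\Phi_{\tilde e}$ continuous and positive definite. Within this class, the law of $x$ determines:*

*(a) the latent part up to equivalence, and hence the pattern of zero blocks of $\Phi_v^{-1}$, which is the conditional independence graph of the latent nodes [20];*

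*(b) the matrix $\Phi_s^{-1}=(I-H)^*\Phi_{\tilde e}^{-1}(I-H)$, whose off-diagonal support is the moral graph unless the terms of an entry cancel identically.*

*Restrict the class further to strictly causal $H$ for which $H$ and $(I-H)^{-1}$ are stable. Then the law of $x$ also determines:*

*(c) $H$, the directed graph, the laws of the private noises, the children of every latent node, and the correlation graph.*

**Proof:** See Appendix E. ∎

**Remark 2.** Theorem 1 returns the whole law of $s$, so every identifiability result for networks with independent noises carries over. For example, the phase test of [1,3,4] can be applied to $\Phi_s^{-1}$ under its own hypotheses, with no matrix decomposition.

### 5.2 Reconstruction from finitely many cumulants

For a model $\theta$, let $c_R(\theta)$ list the cumulants of order at most $R$ of $(x(1),\dots,x(R))$.

**Algorithm 1.** *Input:* a trajectory of $x$, an integer $R$, and a compact family $\Theta$ of models.

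1. Compute the empirical cumulants $\hat c_R$ by time averages.
2. Choose $\hat\theta\in\Theta$ minimizing $\|c_R(\theta)-\hat c_R\|$.
3. Return $\hat\theta$ and its directed graph.

**Theorem 3.** *In the class of Theorem 2, suppose that $\Phi_v$ and $\Phi_{\tilde e}$ are rational. Fix bounds on $n,L,m_k,p_k$ and on the degrees of all rational entries. There is an $R$, depending only on these bounds, with the following properties for models with finite $R$-th moments.*

*(a) The vector $c_R$ determines $\Phi_s$, and the latent part up to equivalence.*

*(b) Let $\Theta$ be a compact metric family of such models satisfying the conditions of Theorem 2(c). Suppose that $c_R(\theta)$ and $H_\theta$ are continuous in $\theta$, the latter in the supremum norm, and that the norms of the nonzero links are bounded away from zero on $\Theta$. If the true model is in $\Theta$ and $x$ is ergodic, then almost surely $H_{\hat\theta}\to H$, and Algorithm 1 returns the true directed graph for all sufficiently long trajectories.*

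**Proof:** See Appendix E. ∎

The proof gives no explicit value of $R$, and Step 2 is not a convex program.

## 6 An illustrative example

Take two agents with $H_{12}=\alpha z^{-1}$, $H_{21}=\beta z^{-1}$ and $|\alpha\beta|<1$. Let $L$ be arbitrary. For $k\in[L]$, take a scalar source with
$$F_k\mathcal M_k(w)=\begin{bmatrix}(1+z^{-1})(w^3+kw)\\ w^2+z^{-1}(w^3-w)\end{bmatrix}.$$

Each $F_k$ has rank two, and its three columns are independent over the constants. The cone $F_k\mathcal T_k$ consists of the vectors $((1+z^{-1})X,\;Y+z^{-1}Z)$ with
$$3(k+1)^2Y^2=4(X-Z)(X+kZ).$$
These cones are distinct, even after delays. For every $\alpha$ and $\beta$, each leading coefficient of $K_k\mathcal M_k$ has an entry proportional to $w^3+kw$ or $w^3-w$, and both cubics are regular. Hence the latent part is admissible.

The columns of every $F_k$ span the same space, and a low-rank decomposition of the $2\times2$ IPSDM has nothing to separate. Nevertheless, by Theorem 2, the two time-series determine $\alpha$, $\beta$, the number $L$, and the $L\times L$ spectrum $\Phi_v$ up to equivalence. This holds for any continuous positive definite source and private spectra.

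## 7 Conclusion

Admissible polynomial correlation with Gaussian sources can erase the topology from the PSDM, but it can be removed exactly from the law of the time-series. This holds for any number of mutually correlated latent nodes and for private noise of any finite-variance law. Quadratic nodes, non-Gaussian sources, an explicit cumulant order and efficient algorithms remain open.

## Appendix A. Proofs of Propositions 1 and 2

**Proposition 1.** Assumption 1 holds generically because $|C_k|\ge2$ and $M_k\ge2$.

The taps of $F_k$ form an arbitrary linear map from $\mathbb C^{M_k}$ to a space of dimension at least $\min(4m_k,M_k)$. The closure of $\mathcal T_k+\mathcal T_k$ is a cone of at most that dimension, so a generic kernel meets it only at $0$. This gives Assumption 2(i).

Equality in Assumption 2(ii) would then force $m_k=m_l$. Fix $F_l$ and a nonzero real $\alpha\in\mathcal T_k$. The vector $F_k\alpha$ ranges over a real space of dimension greater than $2m_k$. For almost every $F_k$, it avoids the countably many $2m_k$-dimensional cones $z^dF_l\mathcal T_l$.

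Finally, consider the columns of $(I-H)^{-1}$ indexed by $C_k$, and their leading coefficient at $0$ or $\infty$. A nonzero row of it, multiplied by the corresponding extreme tap of $F_k$, gives an arbitrary polynomial without constant term. That polynomial is generically regular, which gives Assumption 3. ∎

**Proposition 2.** Factor $cI-\Phi_s=GG^*$ with $G\in\mathcal F^{n\times n}$ invertible. Let $v$ be standard white Gaussian noise, and let $\mathrm{He}$ list the orthonormal Hermite polynomials of degrees $1,\dots,n$. For orthogonal $O$, the process $y=G\,O\,\mathrm{He}(v)$ has PSDM $GG^*$.

Its filter $K$ is invertible, so Assumptions 1 and 2 hold. A nonzero row of a leading coefficient of $G$, multiplied by $O$, ranges over a sphere. So Assumption 3 holds for almost every $O$. Take $F=(I-H)K$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

Write $\hat w=(w_0,w)\in\mathbb C^{m+1}$, and let $\hat Q$ be the homogenization of $Q$ to degree $p$. For $u\in\mathbb C^m$, define $\tau(u,\hat w)\in\mathcal P^*$ by $Q\mapsto\partial_u\hat Q(\hat w)$.

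As a functional on all forms of degree $p$, this is a multiple of the symmetric product $(0,u)\cdot\hat w^{p-1}$. These products make up $\mathcal T$. Since $p\ge3$, unique factorization shows that a nonzero product determines $[u]$ and $[\hat w]$.

Writing $u$ for $(0,u)$, a tangent vector is killed by the projectivized product map exactly when
$$\delta u\cdot\hat w+(p-1)\,u\cdot\delta\hat w\in\mathbb C\,u\cdot\hat w .$$
If $\hat w$ is not parallel to $u$, this forces $\delta\hat w\parallel\hat w$ and $\delta u\parallel u$. If $\hat w\parallel u$, it leaves a kernel of dimension $m-1$.

Differences of points of $\mathcal T$, and derivatives of the product map, lie in the closure of $\mathcal T+\mathcal T$. By Assumption 2(i), these properties survive restriction to $\mathcal P$:

(∗) The map $\tau$ induces an injective morphism $\mathbb P^{m-1}\times\mathbb P^m\to\mathbb P(\mathcal P^*)$. Its differential is injective off $\Delta=\{\hat w\parallel(0,u)\}$, and has a kernel of dimension $m-1$ on $\Delta$.

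**Lemma 1(a), (b).** Let $d=\dim\mathcal P$ and
$$\mathcal X=\{(Q,[\hat w]):\tau(u,\hat w)Q=0\text{ for all }u\}.$$
By (∗), $\mathcal X$ is a vector bundle over $\mathbb P^m$, so it is irreducible, of dimension $d$. Its part with $w_0=0$ has dimension $d-1$, so a generic $Q$ has no solution at infinity.

A solution $\hat w$ is degenerate exactly when, for some $u\ne0$, $Q$ annihilates the image of the differential of $\tau$ at $(u,\hat w)$. That image has dimension $2m$ off $\Delta$ and $m+1$ on $\Delta$. Hence the degenerate triples $(Q,[u],[\hat w])$ with $w_0\neq0$ form a vector bundle $\mathcal J$ of dimension $d-1$. Those with $w_0=0$ have dimension at most $d-2$.

Let $\mathcal S$ be the closure of the image of $\mathcal J$ in $\mathcal P$. It is irreducible. Outside $\mathcal S$ and an algebraic set of codimension at least two, $\mathcal X\to\mathcal P$ is a connected unramified cover of degree $(p-1)^m\ge2$. The complement of an algebraic set of codimension two in $\mathbb C^d$ is simply connected. So $\mathcal S$ must be a hypersurface, and $\mathcal J\to\mathcal S$ is a local isomorphism at generic points.

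The bundle $\mathcal J$ is cut out transversally by $\nabla Q(w)=0$ and $\nabla^2Q(w)u=0$. Differentiating the first equation and multiplying by $u$ gives $\partial_u\delta Q(w)=0$. Thus $\tau(u,(1,w))$ is the conormal of $\mathcal S$, which proves (b). By injectivity in (∗), a generic $Q\in\mathcal S$ has exactly one degenerate solution, and its Hessian has corank one.

Suppose that $\partial_u^3Q(w)=0$ there. Then $\nabla^2Q\,\delta u+\nabla^3Q(u,u,\cdot)=0$ has a solution $\delta u$. The nonzero tangent vector $(\delta Q,\delta w,\delta u)=(0,u,\delta u)$ of $\mathcal J$ would project to zero, a contradiction.

So the degenerate point is a fold. In suitable local coordinates depending on $Q$ [21], nearby polynomials have the form
$$c(Q)+\tfrac13q_1^3-\varsigma(Q)\,q_1+\sum_{j\ge2}q_j^2 ,$$
where $d\varsigma$ is a nonzero multiple of the conormal. The colliding points are $q_1=\pm\sqrt\varsigma$, and their values differ by $\frac43\varsigma^{3/2}$. This proves (a).

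**Lemma 1(c).** The gradient ideal of a regular $Q$ is radical, and the top-degree forms of its generators are a regular sequence. Its nonzero elements therefore have degree at least $p-1\ge2$. So no nonzero affine function vanishes at all critical points.

By (∗), being critical at two distinct points $w,\tilde w$ imposes $2m$ independent conditions on $Q$. The triples $(Q,w,\tilde w)$ thus form an irreducible vector bundle over the pairs, and it dominates $\mathcal P$. An equation in $(w,\tilde w)$ that holds on an open set of triples holds for all pairs. ∎

**Lemma 2.** By Lemma 1(b), the adjoint of $A$ maps the image of $\tau'$ onto the image of $\tau$. By (∗), the two projectivized maps are the normalizations of their images. So the adjoint lifts to an isomorphism
$$\mathbb P^{m'-1}\times\mathbb P^{m'}\to\mathbb P^{m-1}\times\mathbb P^m .$$
Hence $m=m'$, and the isomorphism is a product of two projective transformations. The hyperplane class pulls back to bidegree $(1,p-1)$, so $p=p'$.

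Choose linear lifts $G$ and $\hat h$ of the two transformations. The ratio of $\tau'(u,\hat w)\circ A$ to $\tau(Gu,\hat h\hat w)$ is a regular function on a projective variety, so it is a constant. Absorb it into $G$. Writing $\hat h(1,w)=h_0(w)\,(1,h(w))$, one obtains
$$\nabla(AQ)(w)=h_0(w)^{p-1}\,G^T(\nabla Q)(h(w)).$$

If $m\ge2$, the isomorphism preserves the non-immersive locus $\Delta$. Then $h$ is affine, with linear part proportional to $G$. So $d(AQ)=\rho\,d(Q\circ h)$ for a constant $\rho$. If $m=1$, the same equation holds with $\rho(w)$ a constant multiple of $h_0(w)^{p+1}$.

Integrate this equation between the two colliding critical points, and let them merge at $w^*$. The ratio of the two differences of critical values tends to $\rho(w^*)$. As $Q$ varies in $\mathcal S$, the point $w^*$ fills an open set. The hypothesis gives $\rho^2\equiv1$, so $\rho=\varepsilon=\pm1$, $h_0$ is constant and $h$ is affine.

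Since $A$ is real, $Q\circ h-Q\circ\bar h$ is constant for all $Q\in\mathcal P$, where $\bar h$ has conjugated coefficients. Differentiating and using injectivity in (∗) gives $h=\bar h$. ∎

## Appendix C. Proofs of Lemmas 3 and 4

The following fact is used twice. If $f$ and $e^f$ are both algebraic, then $f$ is constant. Indeed, restrict to a generic line. On the associated compact curve, a nonconstant $f$ has a pole, where $df$ has a pole of order at least two. The logarithmic derivative of an algebraic function has only simple poles.

**Lemma 3.** *Step 1: a finite differential system.* Let $\mathbb K=\mathbb C(\xi,\lambda)$, with derivations $\partial\in\{\partial_\lambda,\partial_{\xi_i}\}$. A *period* is a $\mathbb K$-linear map $J$ from $\mathbb K[w]$ to a differential extension of $\mathbb K$ such that
$$J\big(\partial_{w_j}f+f\,\partial_{w_j}(\lambda Q-U)\big)=0,\qquad \partial J(f)=J\big(\partial f+f\,\partial(\lambda Q)\big). \tag{7}$$
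By Gaussian integration by parts, the formal expectation
$$J_0(f)=\sum_{j\ge0}\frac{\lambda^j}{j!}\,\mathbb E[f(v)Q(\xi;v)^j]\in\mathbb C(\xi)((\lambda)),\qquad f\in\mathbb C[w],$$
extends $\mathbb K$-linearly to a period.

Let $\kappa$ be the number of critical points of $Q$. The top-degree forms of the $\partial_{w_j}Q$ have no common nonzero root, so their quotient ring has dimension $\kappa$. The first relation in (7) replaces $f\,\partial_{w_j}Q$ by $\lambda^{-1}(f\,\partial_{w_j}U-\partial_{w_j}f)$. This has lower degree, because $p_k\ge3$. Hence the quotient of $\mathbb K[w]$ by these relations has dimension at most $\kappa$.

*Step 2: a field of formal exponentials.* Choose a complement $\Omega_0$ of $\mathbb C$ in $\Omega$, and put $\Lambda=\lambda\Omega\oplus\Omega_0$. Let $\mathcal R$ be the group ring over $\Omega((\lambda^{-1/2}))$ with basis $e^E$, $E\in\Lambda$, where $\partial e^E=(\partial E)e^E$. Give the torsion-free group $\Lambda$ a total order compatible with addition. Then $\mathcal R$ is a domain. Let $\mathbb F$ be its fraction field.

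No nonzero term $ge^E$ with $E\ne0$ is killed by all derivations. The $\lambda$-derivative forces $E\in\Omega_0$ and $g\in\Omega$, and then the fact above gives $E=0$.

In a nonzero differential ideal of $\mathcal R$, take an element with fewest terms and normalize one term to $1$. Its derivatives have fewer terms, so they vanish, and the element equals $1$. Thus $\mathcal R$ has no proper nonzero differential ideal. The denominators of a constant of $\mathbb F$ form a differential ideal, so every constant lies in $\mathcal R$, and hence in $\mathbb C$.

Each critical point $\zeta$ gives a period $J_\zeta$ with values in $\mathcal R$. It is the formal stationary phase expansion of $\int fe^{\lambda Q-U}dw$ over a small steepest-descent disc at $\zeta$ [17,21]. Up to a constant factor,
$$J_\zeta(f)=e^{\lambda Q(\zeta)-U(\zeta)}\,\lambda^{-\nu/2}\det\nabla^2Q(\zeta)^{-1/2}\,\big(f(\zeta)+O(\lambda^{-1})\big),\qquad f\in\mathbb C[w].$$
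Its coefficients are algebraic. It satisfies (7) because the boundary terms are exponentially smaller than every term of the expansion.

Polynomials separate the $\kappa$ critical points, so these $\kappa$ periods are linearly independent. The quotient in Step 1 therefore has dimension $\kappa$. The values of any period on a basis of this quotient satisfy one linear differential system over $\mathbb K$, and the $J_\zeta$ give a fundamental matrix for it.

*Step 3: transfer of the identity.* Combine the two models. Let $Z$ be the block-diagonal fundamental matrix, and let $Y$ be the vector of values of $J_0$ and $J_0'$ on the two bases. Put $\varphi=J_0(1)$ and $\varphi'=J_0'(1)$. Equation (5) says that
$$(\varphi\varphi')^r\,\mathcal D(\log\varphi-\log\varphi')=0. \tag{8}$$
By (7), the left side is $\Pi(Y)$ for a polynomial $\Pi$ over $\mathbb K$. Likewise $\varphi\varphi'=\Pi_0(Y)$.

In the nonzero differential ring $\mathbb C(\xi)((\lambda))\otimes_{\mathbb K}\mathbb F$, the vector $C=Z^{-1}Y$ has zero derivatives. For indeterminates $X$, write
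$$\Pi(ZX)=\sum_i\pi_i(X)b_i,\qquad \Pi_0(ZX)=\sum_i\pi_{0i}(X)b_i,$$
with $\pi_i,\pi_{0i}\in\mathbb C[X]$ and with $b_i\in\mathbb F$ linearly independent over $\mathbb C$.

Elements of a differential field that are independent over its constants have a nonzero generalized Wronskian [22, Ch. II]. Differentiating $\sum_i\pi_i(C)b_i=0$ therefore gives $\pi_i(C)=0$ for all $i$.

Suppose that every $\pi_{0i}$ vanished on the common complex zeros of the $\pi_i$. By the Nullstellensatz, $\varphi\varphi'=\sum_i\pi_{0i}(C)b_i$ would be nilpotent, whereas it is a unit. So some complex vector $X$ has $\Pi(ZX)=0$ and $\Pi_0(ZX)\ne0$. Equivalently, (8) holds for the nonzero elements
$$\psi=\sum_\zeta X_\zeta J_\zeta(1),\qquad\psi'=\sum_{\zeta'}X_{\zeta'}J'_{\zeta'}(1).$$

*Step 4: leading terms.* Let $fe^E$ and $f'e^{E'}$ be the nonzero terms of $\psi$ and $\psi'$ with largest exponents. The differential polynomial in (8) is homogeneous of degree $r$ in each argument. Its component with exponent $r(E+E')$ gives
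$$\mathcal D(E+\log f)=\mathcal D(E'+\log f').$$
Up to constants, $E=\lambda Q(\zeta)-U(\zeta)$ and $E'=\lambda Q'(\zeta')-U'(\zeta')$ for some critical points. Let $f_0,f_0'\in\Omega$ be the leading coefficients of the series $f,f'$. The coefficients of $\lambda^1$ and $\lambda^0$ give (6), with $g=f_0'/f_0$. ∎

**Lemma 4.** (a) Meridians around other components act trivially on the critical points of $Q_a$. So $G_a$ acts transitively, and it is generated by transpositions. Hence it acts as the symmetric group. Every pair of critical points can be continued to a colliding pair, so the critical values are distinct.

(b) For inner $b$, this follows from Lemma 1(a) and the distinctness of the hypersurfaces. For non-inner $b$, the critical points depend only on coordinates outside $W_1$. The hypersurface $\mathcal S_a$ is defined by coordinates in $W_1$, so it is not a branch locus for them.

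(c) The conormals of $\mathcal S_a$ are dense in an irreducible cone whose span is the annihilator of $\{\xi:Q_a(\xi;\cdot)=0\}$. Since $Q_a(\eta_i;\cdot)\ne0$, every $\eta_i$ is transverse to $\mathcal S_a$ at a generic point.

Near such a point, let $\varsigma$ be a local equation of $\mathcal S_a$, and let $\sigma$ be the meridian. Algebraic functions have Puiseux expansions in $\varsigma$. For algebraic $f$, the difference $f-\sigma f$ contains only non-integer powers. Similarly, $\log g-\sigma\log g$ is a constant plus such a series.

A nonzero series of non-integer powers is not killed by $\mathcal D$. Indeed, its lowest term $f_0\varsigma^\alpha$ produces the nonzero lowest term
$$\alpha(\alpha-1)\cdots(\alpha-r+1)\,f_0\,\varsigma^{\alpha-r}\prod_i\partial_{\eta_i}\varsigma .$$

Since $\sigma$ commutes with $\mathcal D$, the first identity in (6) shows that $\sigma$ fixes $Q(\zeta)-Q'(\zeta')$. For $f=U(\zeta)-U'(\zeta')$, the second identity shows that $f-\sigma f+\log(g/\sigma g)$ is constant. Then $e^{f-\sigma f}$ is algebraic, so $f-\sigma f$ is constant. It has no integer powers, so it is zero. ∎

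## Appendix D. Proof of Theorem 1

*Step 1: the links, up to sign.* Let $a=(k,t)$ be central, and choose a meridian $\sigma\in G_a$ that moves $\zeta_a$. By Lemma 4,
$$Q'(\zeta')-\sigma Q'(\zeta')=Q_a(\zeta_a)-Q_a(\sigma\zeta_a)\ne0 .$$
So there is an inner index $b=(l,t')$ of the second model with $\mathcal S'_b=\mathcal S_a$, and it is unique. The left side is the difference of the two colliding critical values of $Q'_b$.

The conormals of the two hypersurfaces have the same span. Hence $\xi\mapsto Q_a$ and $\xi\mapsto Q'_b$ have the same kernel, and $Q'_b=AQ_a$ for a real linear isomorphism $A$. Lemma 2 applies.

The matched nodes have the same cone $K\mathcal T$ up to a delay. Exchanging the models and using Assumption 2(ii) shows that this matching is a bijection. After relabeling, delaying and changing affine coordinates in the second model, one may assume that
$$K'_k=\varepsilon_kK_k,\qquad\varepsilon_k=\pm1 .$$
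This leaves the process $y'$ unchanged. It remains to show that every $\varepsilon_k=1$ and that $v'$ has the law of $v$.

Apply Section 4 again to the aligned models, with $N$ arbitrarily large. They now have the same indices, and $Q'_a=\varepsilon_aQ_a$, where $\varepsilon_a=\varepsilon_k$ for $a=(k,t)$.

*Step 2: a dichotomy.* For central $a$, the group $G_a$ fixes $Q_a(\zeta_a)-\varepsilon_aQ_a(\zeta'_a)$. If $\zeta'_a=\zeta_a$, this forces $\varepsilon_a=1$.

Suppose that $\zeta_a'\ne\zeta_a$. If there were a third critical point, exchanging it with $\zeta_a$ would change the invariant. So there are exactly two, which means $m_k=1$ and $p_k=3$. Exchanging them gives $\varepsilon_a=-1$.

In both cases, for $\sigma\in G_a$, put $\delta=\zeta_a-\sigma\zeta_a$ and $\omega=\frac12(\zeta_a+\sigma\zeta_a)$. Then $\zeta'_a-\sigma\zeta'_a=\varepsilon_a\delta$, and $\omega$ is also the midpoint of $\zeta_a'$ and $\sigma\zeta'_a$. Invariance of $U(\zeta)-U'(\zeta')$ now reads
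$$\delta^T\big[(\Gamma_{aa}-\varepsilon_a\Gamma'_{aa})\,\omega+\gamma_a\big]=0, \tag{9}$$
where
$$\gamma_a=\sum_{b\ne a}\big(\Gamma_{ab}\zeta_b-\varepsilon_a\Gamma'_{ab}\zeta'_b\big)-(\Gamma\mu-\varepsilon_a\Gamma'\mu')_a .$$

*Step 3: off-diagonal blocks.* Let $b\neq a$ be central, and apply $\sigma'\in G_b$ to (9). It fixes $\delta$ and $\omega$. By Lemma 1(c), the vectors $\delta$ span $\Omega^{m_k}$, so $\sigma'\gamma_a=\gamma_a$. That is,
$$(\Gamma_{ab}-\varepsilon_a\varepsilon_b\Gamma'_{ab})(\zeta_b-\sigma'\zeta_b)=0 .$$
By Lemma 1(c) again,
$$\Gamma_{ab}=\varepsilon_a\varepsilon_b\Gamma'_{ab}. \tag{10}$$
The term of $\gamma_a$ indexed by a central $b$ is thus $\Gamma_{ab}(\zeta_b-\varepsilon_b\zeta_b')$. It vanishes if $\varepsilon_b=1$. If $\varepsilon_b=-1$, it equals $2\Gamma_{ab}\omega_b$, where $\omega_b$ is the midpoint of the two critical points of $Q_b$. The remaining terms of $\gamma_a$ depend only on coordinates outside $W_2$. Call such functions *peripheral*.

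*Step 4: the signs.* Let $\mathcal E$ be the set of central indices with sign $-1$. For $a\in\mathcal E$, the quantity $\delta$ is a nonzero scalar when $\sigma$ exchanges the two critical points. So (9) and (10) show that
$$\sum_{b\in\mathcal E}(\Gamma+\Gamma')_{ab}\,\omega_b$$
is peripheral. The matrix $(\Gamma+\Gamma')_{\mathcal E\mathcal E}$ is positive definite, so each $\omega_a$ with $a\in\mathcal E$ is peripheral.

If $\mathcal E$ is nonempty, it contains a deep index $a$. Then $\omega_a$ also depends only on coordinates in $W_2$, so it is constant. This contradicts Lemma 1(c). Hence all signs are $+1$, and $\zeta'_a=\zeta_a$ for central $a$.

*Step 5: the spectrum of the sources.* For deep $a$, the vector $\gamma_a$ is now peripheral. Freeze the coordinates outside $W_2$ at generic values. Then (9) is a polynomial equation with constant coefficients between two distinct critical points of the generic element of $\mathcal P_k$. By Lemma 1(c),
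$$\Gamma_{aa}=\Gamma'_{aa},\qquad\gamma_a=0 .$$
Together with (10), $\Gamma$ and $\Gamma'$ agree on all deep indices.

The covariance operators of $v$ and $v'$ on $\ell^2$ are bounded and uniformly positive. The inverses of their finite sections therefore converge strongly to their inverses. Letting $N\to\infty$ gives $\Phi_v=\Phi_{v'}$, and hence $\Gamma=\Gamma'$.

*Step 6: the mean of the sources.* Let $\vartheta=\mu'-\mu$, and let $\vartheta^\circ$ be its restriction to the deep indices, extended by zero. The equations $\gamma_a=0$ give
$$\vartheta^{\circ T}\Gamma\vartheta^\circ=-\vartheta^{\circ T}\Gamma\,(\zeta-\zeta'+\vartheta-\vartheta^\circ).$$
The last factor is supported on a number of indices that is bounded in $N$.

Fix values of the first and last $2D$ vectors $\xi(t)$ for which all non-central $Q_b$ are regular, and use the same values for every $N$. The last factor is then bounded uniformly in $N$, whichever branches occur. The eigenvalues of $\Gamma$ are bounded above and away from zero, so $\|\vartheta^\circ\|$ stays bounded as $N\to\infty$. By stationarity the two means are equal. Thus $y$ and $y'$ are equivalent.

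*Step 7: the affine part.* Fix a real $\xi$ for which all $Q_a$ are regular. The reduction in Step 1 of Appendix C divides only by $\lambda$, and it applies to the true expectations $\mathbb E[f(v)e^{i\lambda Q(\xi;v)}]$. Finitely many of these, including the one with $f=1$, therefore solve a linear differential system with coefficients polynomial in $1/\lambda$.

So $\mathbb E\,e^{i\lambda Q(\xi;v)}$ is analytic for $\lambda>0$. It is nonzero for small $\lambda$, and its zeros are isolated. The characteristic function of $y$ on any large window is thus nonzero on a dense set. Cancelling it and using continuity shows that $s$ and $s'$ have the same law. Finally, invert the scalar filter of Section 4.1. ∎

## Appendix E. Proofs of Theorems 2 and 3

**Theorem 2.** Equivalence changes $\Phi_v$ by an invertible block-diagonal congruence, so (a) follows from Theorem 1. That theorem also determines $\Phi_s$. For $i\ne j$,
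$$(\Phi_s^{-1})_{ij}=-\frac{H_{ij}}{\Phi_{\tilde e_i}}-\frac{\overline{H_{ji}}}{\Phi_{\tilde e_j}}+\sum_l\frac{\overline{H_{li}}H_{lj}}{\Phi_{\tilde e_l}},$$
which gives (b), as in [2].

For (c), write $\Phi_{\tilde e}=V\Sigma V^*$, where $\Sigma$ is constant and diagonal, $V$ is diagonal and outer, and $V(\infty)=I$. Then $(I-H)^{-1}V$ is the unique outer factor of $\Phi_s$ equal to $I$ at infinity. Its inverse $V^{-1}(I-H)$ has diagonal $V^{-1}$, so $H$ is determined.

The remaining objects follow from $\tilde e=(I-H)s$, $F_k=(I-H)K_k$ and $\Phi_e=(I-H)\Phi_x(I-H)^*$. Equivalence preserves the children sets. ∎

**Theorem 3.** (a) There are finitely many choices of the discrete parameters of a pair of models, so fix one. Describe each model by:

- a common denominator, and the numerators of $K_k$ and of the columns $B_i$ of $(I-H)^{-1}$;
- the mean and the lag-zero covariance of $v$;
- matrices of bounded size that give the covariances of $v$ at lags $j\ge1$ in the form $A_1A_2^{j-1}A_3$.

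Filter both models by the product of their denominators. Consider a joint cumulant whose first $r=2n$ arguments are annihilators of the respective channels, and whose remaining arguments are individual coordinates at any times. Each channel is killed by one argument, so this cumulant has the same value for $x$ as for $y$.

By Wick's formula, the equality of this cumulant for $y$ and $y'$ is a polynomial equation in the parameters. By the Hilbert basis theorem, finitely many of these equations imply all of them. For large $R$, those finitely many follow from $c_R=c'_R$.

By multilinearity, the full family of equations gives (5) on every window. Steps 1–6 of Appendix D then show that the latent parts are equivalent. Subtracting their covariances shows that $s$ and $s'$ have the same first $R$ covariances. Their spectra are rational of bounded degree, so they coincide once $R$ is large enough.

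(b) Let $\theta_0$ be the true model. By the ergodic theorem, $\hat c_R\to c_R(\theta_0)$ almost surely. Every limit point $\theta$ of $\hat\theta$ therefore has $c_R(\theta)=c_R(\theta_0)$. By (a) and the proof of Theorem 2(c), $H_\theta=H$. Compactness gives $H_{\hat\theta}\to H$, and the lower bound on the nonzero links makes the two supports agree eventually. ∎
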